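# Beth and Craig on a Budget: $k$-Variable Definitions and Interpolants for the Guarded and Two-Variable Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A valid implication in the guarded fragment, GF, or in the two-variable fragment, FO², always has a Craig interpolant in first-order logic. Jung and Wolter showed that one can decide whether it has one in the fragment itself. We ask whether it has one with at most $k$ variables. For both fragments this is decidable for $k\le 2$ and undecidable for every fixed $k\ge 3$, and the same holds for explicit definitions. Hence the least number of variables of an interpolant is not computable. The undecidability results hold over finite structures as well. They follow from a theorem about homomorphisms: for every $k\geq 3$ there is a fixed conjunctive query such that it is undecidable, given a finite structure $\mathfrak A$, whether a $k$-variable sentence separates the models of the query from the structures that map homomorphically to $\mathfrak A$. For existential positive separators, the same question is known to be decidable in polynomial time.

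## I. Introduction

An *interpolant* for a valid implication $\varphi\Rightarrow\psi$ is a formula over the shared symbols of $\varphi$ and $\psi$ that follows from $\varphi$ and implies $\psi$. By the theorems of Craig and Beth, first-order logic (FO) has an interpolant for every valid implication and an explicit definition for every implicitly definable relation. Its guarded fragment (GF) and its two-variable fragment (FO²) have neither property. Jung and Wolter [18] proved that it is nevertheless decidable whether an interpolant or a definition can be found inside these fragments.

When their algorithms answer "no" on a valid implication, a first-order interpolant still exists, and one would like it to be as simple as possible. A standard measure is the number of variables, which bounds the exponent in the cost of evaluating a formula [22]. In this article we study whether an interpolant or a definition exists in the $k$-variable fragment FO$^k$. The question arises in both applications considered in [18].

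*Separating data examples.* A formula that separates positive from negative examples under an ontology is essentially an interpolant. If it is to be run as a query or classifier, it should have few variables.

*Eliminating defined relations.* If an ontology determines a relation from other relations, a $k$-variable definition computes it using only intermediate relations of arity at most $k$.

We determine exactly for which $k$ the question is decidable.

**Theorem 1.** *Let $\mathcal L$ be GF or FO².*

*(i) For every $k\ge3$, FO$^k$-interpolant existence and explicit FO$^k$-definability are undecidable for inputs in $\mathcal L$, both over all structures and over finite structures. For interpolants this holds already for implications between sentences with a fixed premise, with shared symbols of arity at most two, and with a known FO$^{k+1}$-interpolant.*

*(ii) For $k\le 2$, both problems are decidable over all structures.*

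The case $\mathcal L=\mathrm{FO}^2$, $k=2$ is due to [18], and the rest of Part (ii) follows easily from known results. Our contribution is Part (i). It implies that no algorithm computes the least number of variables of an interpolant.

Part (i) uses very little of the expressive power of the two fragments. Let $\mathfrak X$ and $\mathfrak A$ be finite structures, and write $\to$ for the existence of a homomorphism. A sentence *separates* $(\mathfrak X,\mathfrak A)$ if it is true in all $\mathfrak M$ with $\mathfrak X\to\mathfrak M$ and false in all $\mathfrak N$ with $\mathfrak N\to\mathfrak A$. It thus separates the models of a conjunctive query from the solvable instances of a constraint satisfaction problem.

**Theorem 2.** *For every $k\ge3$ there is a finite structure $\mathfrak X_k$, with relations of arity at most two, such that it is undecidable, given a finite structure $\mathfrak A$, whether some FO$^k$-sentence separates $(\mathfrak X_k,\mathfrak A)$. This remains true if $\mathfrak M$ and $\mathfrak N$ range over finite structures only.*

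Two neighbouring problems are decidable. An *existential positive* FO$^k$-sentence separates $(\mathfrak X,\mathfrak A)$ iff it is true in $\mathfrak X$ and false in $\mathfrak A$. For fixed $k$, the existential $k$-pebble game (the $k$-consistency algorithm) decides in polynomial time whether there is one [19]. Also, for *defining* a conjunctive query, negation never saves a variable, and the least number of variables is computable [6], [8]. Theorem 2 implies that negation does save variables in separation, for every $k\ge3$, and that no algorithm can tell when.

The proof is by reduction of a tiling problem. The difficulty is that neither of the two classes can prescribe a grid: the first is closed under adding facts and the second under deleting facts. The grid must come from the $k$-variable equivalence of a member $\mathfrak M$ of the first class with a member $\mathfrak N$ of the second.

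For $k=3$, we keep one pebble on an element $v$ of $\mathfrak N$ and walk with the other two around a triangle of $\mathfrak M$. In $\mathfrak N$ the walk ends at an element that has the same type over $v$ as its starting point but a different colour. Every path from the starting point to $v$ is thereby duplicated. We use this to turn a path going east and then north into a path going north and then east, which fills a square.

Conversely, from a periodic tiling we construct equivalent finite structures over a torus. The pebbles see locations only up to isometry. Whenever the colouring would require the other corner of a unit square, the second player reflects the torus.

## II. Related Work

For a survey of interpolant existence see [21], and for the computation of interpolants in logics without the interpolation property see [17]. Interpolant existence is undecidable for FO² with two equivalence relations [23], and so is FO²-separability of two-variable formulas with counting [20]. These results strengthen the input logic. Here the input consists of a conjunctive query and a colouring condition, and only the language of the interpolant is strengthened.

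Valid GF-implications have interpolants in the guarded negation fragment [2], and these can be computed [5]. Under natural closure conditions, that fragment is the least extension of GF with interpolation, while the least such extension of FO² is FO [7]. These results do not optimize the number of variables.

The characterization of interpolant existence by pebble games goes back to [4]. Playing a triangle against a two-colouring is the standard way to refute interpolation for GF [15], and Jung and Wolter use triangles in their lower bounds to obtain bisimilar elements with different hidden labels. Our Lemma 3 applies this idea relative to a parameter that need not be guarded together with the triangle.

Tilings were encoded into three-pebble games by Hirsch and Hodkinson [14], in their proof that representability of finite relation algebras is undecidable; see also Grohe [12] on complete $k$-variable theories. In those settings the reduction prescribes all types. In ours it cannot, because the two models may contain arbitrary further elements. The random structures we use are a many-sorted variant of those of Fagin [9].

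## III. Preliminaries

Signatures are finite and consist of relation symbols of positive arity. FO$^k(\tau)$ is the set of first-order formulas with equality over $\tau$ that use $k$ fixed variables. In GF, quantification has the form $\exists\mathbf y(\alpha\wedge\varphi)$ or $\forall\mathbf y(\alpha\to\varphi)$, where $\alpha$ is an atom, possibly an equality, containing all free variables of $\varphi$ [1]. Validity is decidable for GF and for FO² [10], [11].

A pair in a binary relation is called an *edge*. We write $R\circ S$ for the set of pairs $(a,c)$ such that $R(a,b)$ and $S(b,c)$ for some $b$.

A *$k$-bisimulation* between $\tau$-structures $\mathfrak M$ and $\mathfrak N$ is a nonempty set $I$ of partial isomorphisms, each defined on at most $k$ elements, that is closed under restrictions and has the following property. If $p\in I$ is defined on fewer than $k$ elements, then every element of $\mathfrak M$ is in the domain of some extension of $p$ in $I$, and every element of $\mathfrak N$ is in the range of one.

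For tuples of length at most $k$ we write $\mathfrak M,\mathbf a\sim_k\mathfrak N,\mathbf b$ if $\mathbf a\mapsto\mathbf b$ belongs to a $k$-bisimulation. This is an equivalence relation. It implies agreement on all formulas of FO$^k$, and of its infinitary extension $L^k_{\infty\omega}$. For $\omega$-saturated structures, agreement on FO$^k$ implies $\sim_k$ [3], [4], [16].

A *tiling system* $\mathcal T=(\Theta,\mathrm{Hor},\mathrm{Ver})$ consists of a finite set and two binary relations on it. A *tiling* is a map $f:\mathbb Z^2\to\Theta$ such that, for all $x,y$,
$$(f(x,y),f(x+1,y))\in\mathrm{Hor}\quad\text{and}\quad(f(x,y),f(x,y+1))\in\mathrm{Ver}.$$
It is *periodic* if it factors through $\mathbb Z_P^2$ for some $P\geq1$. By compactness, a tiling exists if all finite squares can be tiled. Gurevich and Koryakov [13] proved that no decidable set contains all systems without a tiling and none of the systems with a periodic tiling.

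## IV. Interpolants, Explicit Definitions, and Separators

Let $\varphi_1(\mathbf x),\varphi_2(\mathbf x)$ be FO-formulas, where $\mathbf x$ has length at most $k$. An *FO$^k(\tau)$-separator* for them is a formula $\theta(\mathbf x)\in\mathrm{FO}^k(\tau)$ with $\varphi_1\models\theta$ and $\varphi_2\models\neg\theta$.

- An *FO$^k$-interpolant* for $\varphi,\psi$ is a separator for $\varphi,\neg\psi$ over their shared signature.
- An *explicit FO$^k(\tau)$-definition* of $\chi(\mathbf x)$ under a sentence $\varphi$ is a separator for $\varphi\wedge\chi$ and $\varphi\wedge\neg\chi$.

The problems in Theorem 1 ask whether these exist, given $\varphi,\psi$ or $\varphi,\chi,\tau$, respectively. The following variant of [18, Lemma 2] is proved in the appendix.

**Lemma 1.** *The following conditions are equivalent:*

1. *$\varphi_1(\mathbf x),\varphi_2(\mathbf x)$ have no FO$^k(\tau)$-separator;*
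2. *there are $\mathfrak M\models\varphi_1(\mathbf a)$ and $\mathfrak N\models\varphi_2(\mathbf b)$ whose $\tau$-reducts satisfy $\mathfrak M,\mathbf a\sim_k\mathfrak N,\mathbf b$.*

**Example 1.** Let $\mathfrak X$ be the 4-clique and $\mathfrak A$ the 3-clique. Four variables separate them. Three do not. Take a large random graph and a large random tripartite graph. In both, any two vertices can be extended by a third with any prescribed adjacencies to them. In the tripartite graph this holds because two vertices always leave one part free. So the partial isomorphisms on at most three vertices form a 3-bisimulation. ⊣

Sections V and VI establish the following reduction.

**Theorem 3.** *For every $k\ge3$ there are a signature $\tau_k$ of arity at most two, a finite connected $\tau_k$-structure $\mathfrak X_k$, an existential positive FO$^{k+1}$-sentence $\theta_k$, and an algorithm mapping each tiling system $\mathcal T$ to a finite $\tau_k$-structure $\mathfrak A_k$, such that:*

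*(a) $\theta_k$ separates $(\mathfrak X_k,\mathfrak A_k)$;*

*(b) if $\mathcal T$ has no tiling, then some FO$^k$-sentence separates $(\mathfrak X_k,\mathfrak A_k)$;*

*(c) if $\mathcal T$ has a periodic tiling, then there are finite structures with $\mathfrak X_k\to\mathfrak M\sim_k\mathfrak N\to\mathfrak A_k$.*

Theorem 2 follows immediately, by the result of Gurevich and Koryakov.

*Proof of Theorem 1 (i).* We omit the index $k$ on structures and signatures. For GF, let $\varphi_{\mathfrak X}$ be
$$\exists\mathbf x\Big(U(\mathbf x)\wedge\bigwedge_{R,\ \mathbf a\in R^{\mathfrak X}}R(x_{a_1},\dots,x_{a_n})\Big),$$
where $\mathbf x$ lists a variable $x_a$ for each element $a$ of $\mathfrak X$, and $U$ is fresh. For FO², take fresh unary symbols $P_a$ and let $\varphi_{\mathfrak X}$ be
$$\bigwedge_a\exists x\,P_a(x)\ \wedge\bigwedge_{R,\ \mathbf a\in R^{\mathfrak X}}\forall\mathbf x\Big(\bigwedge_iP_{a_i}(x_i)\to R(\mathbf x)\Big).$$
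In both cases, the $\tau$-reducts of the models are exactly the structures $\mathfrak M$ with $\mathfrak X\to\mathfrak M$. Next take fresh unary symbols $Q_a$ for the elements of $\mathfrak A$ and let $\psi_{\mathfrak A}$ be
$$\forall x\bigvee_aQ_a(x)\ \wedge\bigwedge_{R,\ \mathbf a\notin R^{\mathfrak A}}\forall\mathbf x\Big(R(\mathbf x)\to\neg\bigwedge_iQ_{a_i}(x_i)\Big).$$
This sentence is in FO² and, with the guard $x=x$, in GF. The $\tau$-reducts of its models are exactly the structures $\mathfrak N$ with $\mathfrak N\to\mathfrak A$. Adding tautologies if necessary, the shared signature is $\tau$. The interpolants for $\varphi_{\mathfrak X},\neg\psi_{\mathfrak A}$ are then exactly the sentences separating $(\mathfrak X,\mathfrak A)$, and $\theta_k$ is one of them.

For definitions, consider a fresh unary symbol $B$ under the sentence
$$(\forall x\,B(x)\wedge\varphi_{\mathfrak X})\vee(\forall x\,\neg B(x)\wedge\psi_{\mathfrak A}).$$
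Every separating sentence defines $B(x)$. In case (c), $\mathfrak M$ and $\mathfrak N$ expand to finite models in which $B$ is full and empty, respectively. So there is no FO$^k(\tau)$-definition. ∎

Since $\sim_k$ preserves $L^k_{\infty\omega}$, the same proofs apply to every target logic between FO$^k$ and $L^k_{\infty\omega}$. They also cover strong separability of data examples in the sense of [18].

**Corollary 1.** *For every $k\ge3$ there are a database $\mathcal D$, two constants $a,e$ in it, and a signature $\tau$ such that the following is undecidable: given an ontology $\mathcal O$ in GF ∩ FO², is there $\theta(x)\in\mathrm{FO}^k(\tau)$ with $\mathcal O\cup\mathcal D\models\theta(a)\wedge\neg\theta(e)$?*

The short proof is in the appendix.

## V. Separation with Three Variables

We prove Theorem 3 for $k=3$. Throughout, $c$ ranges over $\mathbb Z_4$, and $i,j$ range over $\mathbb Z_3$.

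### A. The Reduction

The signature $\tau_3$ consists of the binary symbols $E,F,D,S,T,K_c,G_{c,j}$. The structure $\mathfrak X_3$ has 47 elements: *triggers* $q_i$, *keys* $p_c$, *nodes* $t_c$, and *ports* $b_{c,j,i}$. Its facts are, for all $c,j,i$ and $i'\ne i$:
$$
\begin{aligned}
&E(q_i,q_{i'}), && K_c(q_i,p_c), && T(q_i,t_c),\\
&D(t_c,t_{c+1}), && K_{c+1}(t_c,p_{c+1}), && K_{c+2}(t_c,p_{c+2}),\\
&F(b_{c,j,i},t_c), && S(b_{c,j,i},t_{c+1}),\\
&E(b_{c,j,i},b_{c,j,i'}), && G_{c,j}(b_{c,j,i},p_c).
\end{aligned}
$$

Let $\mathcal T=(\Theta,\mathrm{Hor},\mathrm{Ver})$. The elements $x$ of $\mathfrak A_3$ are all combinations of the following *attributes*:

- a *colour* $\mathrm{col}(x)\in\mathbb Z_3$;
- four *key values* $\mathrm{key}_c(x)\in\mathbb Z_3$;
- a *state*. A state is either *live*, given by $\mathrm{pos}(x)\in\mathbb Z_3^2$ and $\mathrm{tile}(x)\in\Theta$, or *dead*, given by $\mathrm{ban}(x)\in\{0,1\}$ and $H(x)\subseteq\mathbb Z_3^2$.

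A pair $(x,y)$ of live elements is an *east step* if $\mathrm{pos}(y)=\mathrm{pos}(x)+(1,0)$ and $(\mathrm{tile}(x),\mathrm{tile}(y))\in\mathrm{Hor}$. *North steps* are defined likewise, with $(0,1)$ and $\mathrm{Ver}$. Each relation of $\mathfrak A_3$ consists of the pairs $(x,y)$ that satisfy the following *condition*.

- **($E$)** $\mathrm{col}(x)\ne\mathrm{col}(y)$.
- **($G_{c,j}$)** $\mathrm{col}(x)\ne\mathrm{key}_c(y)+j$.
- **($K_c$)** $\mathrm{key}_c(x)=\mathrm{key}_c(y)$.
- **($F$)** $x$ and $y$ have the same state and the same key values.
- **($T$)** If $y$ is dead, then $\mathrm{col}(x)\ne\mathrm{ban}(y)$.
- **($D$)** If both are live, then $(x,y)$ is an east or a north step. If only $x$ is live, then $\mathrm{ban}(y)=0$. If only $y$ is live, then $\mathrm{pos}(y)\notin H(x)$.
- **($S$)** If both are live, then $\mathrm{col}(x)=0$ implies $\mathrm{pos}(y)=\mathrm{pos}(x)+(0,1)$, and $\mathrm{col}(x)=1$ implies $\mathrm{pos}(y)=\mathrm{pos}(x)+(1,0)$. If only $x$ is live and $\mathrm{col}(x)=0$, then $\mathrm{pos}(x)+(1,1)\in H(y)$.

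Live nodes will be the points of the grid. A port of colour $0$ points north and a port of colour $1$ points east. A dead state certifies that the node lacks the combinations of neighbours that would force it to be live.

Let
$$\theta_3=\exists x_0x_1x_2y\bigwedge_i\big(E(x_i,x_{i+1})\wedge G_{0,0}(x_i,y)\big).$$
It is true in $\mathfrak X_3$. It is false in $\mathfrak A_3$, because three distinct colours cannot all avoid $\mathrm{key}_0(y)$. As $\theta_3$ is preserved under homomorphisms, (a) follows.

### B. From Equivalent Models to Tilings

To prove (b), assume that no FO³-sentence separates $(\mathfrak X_3,\mathfrak A_3)$. By Lemma 1, applied to $\varphi_{\mathfrak X_3}$ and $\psi_{\mathfrak A_3}$, there are disjoint structures $\mathfrak M\sim_3\mathfrak N$ with homomorphisms $g:\mathfrak X_3\to\mathfrak M$ and $\mathfrak N\to\mathfrak A_3$. We give each element of $\mathfrak N$ the attributes of its image. We show that $\mathcal T$ has a tiling.

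Write $\sim$ for $\sim_3$ between tuples, each lying in $\mathfrak M$ or in $\mathfrak N$. Call a set of such pairs *invariant* if it is a union of $\sim$-classes. Equality and the relations of $\tau_3$ are invariant. Invariant relations are closed under arbitrary unions, intersections, and converse. They are closed under composition, since equivalent pairs can be extended by a third element.

Let $\approx$ be the equivalence relation generated by $F$, and $\approx_c$ the one generated by $F\cup K_c$. Put
$$R=(S\circ{\approx})\cap({\approx}\circ D\circ{\approx}).$$
All these relations are invariant. In $\mathfrak N$, the state is constant on $\approx$-classes and $\mathrm{key}_c$ is constant on $\approx_c$-classes. Hence every pair of $\mathfrak N$ in $R$ satisfies conditions ($S$) and ($D$).

A tuple $\mathbf b$ of $\mathfrak N$ is a *copy* of a tuple $\mathbf x$ of $\mathfrak X_3$ if $\mathbf b\sim g(\mathbf x)$. A copy of a tuple of length at most two extends to a copy of any extension of that tuple by one element.

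A copy of $(q_0,q_1,q_2)$ carries all three colours. The triggers are symmetric in $\mathfrak X_3$, so we may assume that there is a copy $(q,q')$ of $(q_0,q_1)$ with $\mathrm{col}(q)=0$ and $\mathrm{col}(q')=1$. We fix $q$ and put
$$j_c=2-\mathrm{key}_c(q),\qquad \beta_{c,i}=b_{c,j_c,i}.$$
By condition ($G_{c,j_c}$), the following holds in $\mathfrak N$:
$$G_{c,j_c}(b,p)\ \text{ and }\ p\approx_c q\quad\text{imply}\quad\mathrm{col}(b)\in\{0,1\}.\tag{1}$$

Let $W_c$ be the invariant relation consisting of the pairs equivalent to $g(\beta_{c,i},p_c)$ for some $i$. We use three notions for elements of $\mathfrak N$.

- A *$c$-cell* is a live element $u$ with $u\approx_{c+1}q$ and $u\approx_{c+2}q$.
- A *$c$-handle* is an element $b$ such that $W_c(b,p)$ for some $p\approx_cq$.
- A $c$-cell $u$ is *linked* to a $(c+1)$-cell $t$ if $R(b,t)$ for some $c$-handle $b\approx u$.

By ($D$), every link is an east or a north step. The next lemma produces paths of links.

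**Lemma 2.** *For every finite sequence of directions east and north, there is a path of links with these directions that starts at a $0$-cell.*

*Proof.* Extend $(q,q')$ to a copy $(q,q',u)$ of $(q_0,q_1,t_0)$. By ($T$), neither value of $\mathrm{ban}(u)$ is possible. So $u$ is live.

Now let $(q,u)$ be any copy of $(q_0,t_c)$ with $u$ live. Then $u$ is a $c$-cell, because $q_0$ and $t_c$ share the keys $p_{c+1}$ and $p_{c+2}$. Choose a copy $(q,u,b_0)$ of $(q_0,t_c,\beta_{c,0})$, and then a copy $(q,b_0,b_1)$ of $(q_0,\beta_{c,0},\beta_{c,1})$. We have $b_1\approx b_0\approx u$. Extending $(q,b_0)$ and $(q,b_1)$ by copies of $p_c$ shows that $b_0$ and $b_1$ are $c$-handles. By (1) and ($E$), their colours are $0$ and $1$ in some order.

Let $b_i$ be the one of colour $0$ if the next direction is north, and the one of colour $1$ otherwise. Choose a copy $(q,b_i,t)$ of $(q_0,\beta_{c,i},t_{c+1})$. Then $R(b_i,t)$ and $T(q,t)$. If $t$ were dead, ($D$) would give $\mathrm{ban}(t)=0=\mathrm{col}(q)$, contradicting ($T$). So $t$ is live, and $u$ is linked to $t$. By ($S$), the link has the required direction. Since $(q,t)$ is a copy of $(q_0,t_{c+1})$, we can continue from $t$. ∎

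The following lemma closes cycles. Its hypothesis does not require any edge between $u$ and $v$, nor that $(u,v)$ be a copy of a pair of $\mathfrak X_3$.

**Lemma 3.** *Let a $(c-1)$-cell $u$ be linked east to a $c$-cell $t$, and let $t$ be linked north to a $(c+1)$-cell $v$. Then there is a $c$-cell $t^*$ such that $u$ is linked north to $t^*$ and $t^*$ is linked east to $v$.*

*Proof.* Since indices are taken modulo 4, the cells $u$ and $v$ between them reach all four keys:
$$u\approx_cq,\qquad u\approx_{c+1}q,\qquad v\approx_{c+2}q,\qquad v\approx_{c-1}q.\tag{2}$$
Let $b\approx u$ and $d\approx t$ be the handles of the two links.

*Step 1: there is $b^*\approx b$ with $(b^*,v)\sim(b,v)$ and $\mathrm{col}(b^*)=0$.*

Take $p\approx_{c-1}q$ and $i$ with $(b,p)\sim g(\beta_{c-1,i},p_{c-1})$. Put $a_l=g(\beta_{c-1,i+l})$ for $l=0,\dots,3$, so that $a_3=a_0$. Choose $w$ in $\mathfrak M$ with
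$$(b,p,v)\sim(a_0,g(p_{c-1}),w).$$
By (2) we have $p\approx_{c-1}v$, and hence $g(p_{c-1})\approx_{c-1}w$. Thus all pairs $(a_l,w)$ lie in the invariant relation $G_{c-1,j_{c-1}}\circ{\approx_{c-1}}$.

Starting from $b_0=b$, choose $b_1,b_2,b_3$ successively with
$$(b_l,b_{l+1},v)\sim(a_l,a_{l+1},w).$$
By invariance, (1) and (2), every $b_l$ has colour $0$ or $1$. Moreover, $E(b_l,b_{l+1})$ and $b_l\approx b_{l+1}$. So the colours alternate, and one of $b_0,b_3$ has colour $0$. Both $(b_0,v)$ and $(b_3,v)$ are equivalent to $(a_0,w)$. This proves Step 1.

*Step 2: duplicating the path.*

Choose $t^*$ with
$$(b^*,t^*,v)\sim(b,d,v).$$
We have $R(b,d)$ and $R(d,v)$, and therefore $R(b^*,t^*)$ and $R(t^*,v)$. Using (2), $b\approx u$ and $d\approx t$, we also have
$$d\approx_{c+1}b,\qquad d\approx_{c+2}v,\qquad(d,b)\in W_c\circ{\approx_c},\qquad(b,v)\in W_{c-1}\circ{\approx_{c-1}}.$$
By invariance, the same four statements hold with $b^*,t^*$ in place of $b,d$. By (2) and $b^*\approx u$, they show that $t^*\approx_{c+1}q$ and $t^*\approx_{c+2}q$, that $t^*$ is a $c$-handle, and that $b^*$ is a $(c-1)$-handle.

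Finally, $\mathrm{pos}(v)=\mathrm{pos}(u)+(1,1)$. If $t^*$ were dead, then ($S$) for $(b^*,t^*)$ would give $\mathrm{pos}(v)\in H(t^*)$, while ($D$) for $(t^*,v)$ would give the opposite. So $t^*$ is live, and it is a $c$-cell. By ($S$), $\mathrm{pos}(t^*)=\mathrm{pos}(u)+(0,1)$. Hence $u$ is linked north to $t^*$ by the handle $b^*$, and $t^*$ is linked east to $v$ by the handle $t^*$. ∎

Fix $n$. Lemma 2 gives cells $u_{0,0},\dots,u_{n,0},\dots,u_{n,n}$, linked east $n$ times and then north $n$ times. For $y=0,\dots,n-1$ and, for each $y$, for $x=n-1,\dots,0$, apply Lemma 3 to $u_{x,y},u_{x+1,y},u_{x+1,y+1}$ and call the result $u_{x,y+1}$. In the end, all horizontal neighbours in the square form east steps and all vertical neighbours form north steps. So every square can be tiled. This proves (b).

### C. From Periodic Tilings to Equivalent Models

To prove (c), let $f:\mathbb Z_P^2\to\Theta$ be a periodic tiling, where we take $P$ to be a multiple of 12. Two points of the torus $\mathbb Z_P^2$ are *adjacent* if they differ by $\pm(1,0)$ or $\pm(0,1)$. An *isometry* is a permutation of the torus that preserves adjacency.

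An *admissible structure* is a finite, possibly empty, $\tau_3$-structure with two additional pieces of data. The first is a partition of its domain into the *sorts* triggers, $c$-keys, $c$-nodes and $c$-ports. The second is a *location* $\mathrm{loc}(t)\in\mathbb Z_P^2$ for each node $t$. We require:

- **(A1)** $F$ is the graph of a function on the ports that sends $c$-ports to $c$-nodes. $K_c$ is the graph of a function from the triggers, $(c-1)$-nodes and $(c-2)$-nodes to the $c$-keys.
- **(A2)** $E$ is symmetric and irreflexive. Each of its edges joins two triggers, or two ports with the same $F$-image.
- **(A3)** $G_{c,0},G_{c,1},G_{c,2}$ are pairwise disjoint and lead from $c$-ports to $c$-keys. $T$ leads from triggers to nodes.
- **(A4)** Every $D$-edge leads from a $c$-node, for some $c$, to a $(c+1)$-node at an adjacent location. Moreover, $S\subseteq F\circ D$.

The structure $\mathfrak X_3$ is admissible, with $\mathrm{loc}(t_c)=(c\bmod 2,\,0)$.

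We write $\mathrm{cl}$ for closure under the functions $F$ and $K_c$. Closed subsets of admissible structures are admissible. A *one-step extension* of $\mathfrak B$ is an admissible structure that has $\mathfrak B$ as a closed substructure and consists of $\mathfrak B$ and $\mathrm{cl}(z)$ for one element $z$. The elements outside $\mathfrak B$ are *new*.

A *labelling* of an admissible structure assigns to each element an element of $\mathfrak A_3$ such that:

- **(L1)** all $F$-edges and $K_c$-edges satisfy their conditions;
- **(L2)** a live $c$-node at location $(x,y)$ has $x+y\equiv c\pmod 4$, position $(x,y)\bmod 3$, and tile $f(x,y)$.

A labelling is *correct* if it is a homomorphism to $\mathfrak A_3$. By (A4) and (L2), every labelling has the following property:
$$\text{a $D$-edge between live nodes is an east or a north step.}\tag{3}$$

**Lemma 4.** *Let $\mathfrak B$ be an admissible structure that is the closure of at most two elements. Let $\lambda$ be a labelling of $\mathfrak B$, and let $\mathfrak B'$ be a one-step extension. The new node, if there is one, can be moved by an isometry fixing all locations in $\mathfrak B$ so that $\lambda$ extends to a labelling of $\mathfrak B'$ in which every edge with a new endpoint satisfies its condition.*

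*Proof.* Such a move preserves admissibility. Call the at most two elements that generate $\mathfrak B$ its *generators*. The closure of one element contains at most one port, at most one node, at most one trigger, and at most one key of each sort. If it contains a trigger, then it contains no node and no port.

We label the new keys first, then the new node, and then the new port or trigger. Attributes prescribed by (L1) are copied. Attributes not mentioned are arbitrary.

*A new $c$-key.* Each of the at most two ports of $\mathfrak B$ excludes at most one value of $\mathrm{key}_c$, by (A3). Choose a remaining value.

*A new $c$-node $t$.* Let $H$ be the set of all $\mathrm{pos}(b)+(1,1)$ such that $b$ is a live port of $\mathfrak B$ with colour $0$ and $S(b,t)$. There are three cases in which we make $t$ live.

1. *There is a live $v$ with $D(t,v)$ and $\mathrm{pos}(v)\in H$.* Let $b$ be a port that puts $\mathrm{pos}(v)$ into $H$, and let $u=F(b)$. Then $u$ is a live $(c-1)$-node with $D(u,t)$, and $v$ is a $(c+1)$-node. So one generator is $b$, and the closure of the other contains $v$. Thus $u$ and $v$ are the only nodes of $\mathfrak B$, and $b$ is its only $(c-1)$-port.

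   The locations of $u$ and $v$ have a common neighbour and differ by $(1,1)$ modulo 3. Hence they differ by exactly $(1,1)$. Reflecting in the diagonal through them if necessary, we place $t$ at $\mathrm{loc}(u)+(0,1)$.

2. *There are a live $u$ with $D(u,t)$ and a trigger $q$ of colour $0$ with $T(q,t)$.* Then $u$ is the only node of $\mathfrak B$, and $\mathfrak B$ has at most one port. Rotating about $\mathrm{loc}(u)$, we place $t$ at $\mathrm{loc}(u)+(1,0)$ if there is a port of colour $1$, and at $\mathrm{loc}(u)+(0,1)$ otherwise.

3. *There are $T$-edges to $t$ from triggers of colours $0$ and $1$.* Then $\mathfrak B$ has no nodes and no ports. We translate $t$ to $(c,0)$.

In these cases we give $t$ the live state prescribed by (L2). All nodes of $\mathfrak B$ are live, so the $D$-edges at $t$ satisfy their condition by (3). An $S$-edge into $t$ satisfies its condition by the choice of location. Condition ($T$) is vacuous.

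If none of the cases applies, we make $t$ dead with $H(t)=H$. We set $\mathrm{ban}(t)=1$ if a trigger of colour $0$ has a $T$-edge to $t$, and $\mathrm{ban}(t)=0$ otherwise. Then ($S$) holds by the definition of $H$. Condition ($D$) holds because Cases 1 and 2 fail. Condition ($T$) holds because Case 3 fails.

*A new trigger.* Only its colour is to be chosen. A trigger of $\mathfrak B$ excludes at most one colour through ($E$), and a node excludes at most one through ($T$). There are at most two such elements, so a colour remains.

*A new $c$-port $b$.* Again only the colour is to be chosen. It is restricted by $c$-ports through ($E$), by $c$-keys through ($G_{c,j}$), and by $(c+1)$-nodes through ($S$). Each such element excludes at most one colour. For keys this follows from (A3). For a node $v$ with $S(b,v)$ it is immediate unless both $b$ and $v$ are live, and then it follows from $D(F(b),v)$ and (3).

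No new element other than $b$ has one of these three sorts. Moreover, the closure of a generator contains at most one element of these three sorts, because $K_c$ is defined neither on $c$-nodes nor on $(c+1)$-nodes. So a colour remains. ∎

The next lemma is proved in the appendix by a standard random construction. Embeddings are understood to preserve sorts, locations and, where present, labels.

**Lemma 5.** *Let $\mathcal K$ be the class of admissible structures, or the class of correctly labelled admissible structures. For every $r$ there is $\mathfrak G\in\mathcal K$ with the following property. If $\mathfrak B\subseteq\mathfrak G$ is closed and has at most $r$ elements, then every one-step extension of $\mathfrak B$ in $\mathcal K$ embeds into $\mathfrak G$ over $\mathfrak B$.*

Let $\mathfrak M$ and $\mathfrak N$ be given by Lemma 5 for the first and the second class, respectively, with $r=47$. Then $\mathfrak N\to\mathfrak A_3$. Also, $\mathfrak X_3$ embeds into $\mathfrak M$, since it is reached from the empty structure by one-step extensions.

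Let $I$ consist of the maps $\mathbf a\mapsto\mathbf b$ from $\mathfrak M$ to $\mathfrak N$, defined on at most three elements, that extend to a sort-preserving isomorphism $\pi:\mathrm{cl}(\mathbf a)\to\mathrm{cl}(\mathbf b)$ such that, for some isometry $\rho$,
$$\mathrm{loc}(\pi(t))=\rho(\mathrm{loc}(t))\qquad\text{for all nodes }t\in\mathrm{cl}(\mathbf a).$$
The set $I$ contains the empty map and is closed under restrictions. Let $\mathbf a\mapsto\mathbf b\in I$ be defined on at most two elements, with witnesses $\pi$ and $\rho$.

Given $z$ in $\mathfrak N$, transport $\mathrm{cl}(\mathbf b,z)$ along $\pi^{-1}$ and $\rho^{-1}$, forgetting the labels. The result is a one-step extension of $\mathrm{cl}(\mathbf a)$, so it embeds into $\mathfrak M$ over $\mathrm{cl}(\mathbf a)$. This extends our map, with the same isometry.

Given $z$ in $\mathfrak M$, transport $\mathrm{cl}(\mathbf a,z)$ along $\pi$ and $\rho$ to a one-step extension of $\mathrm{cl}(\mathbf b)$. By Lemma 4, it can be labelled correctly after applying an isometry $\rho'$ that fixes the locations in $\mathrm{cl}(\mathbf b)$. It then embeds into $\mathfrak N$ over $\mathrm{cl}(\mathbf b)$. This extends our map, with the isometry $\rho$ followed by $\rho'$.

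Thus $I$ is a 3-bisimulation, and (c) is proved.

## VI. Separation with More Variables

Let $k>3$ and $m=k-3$. We tie up $m$ pebbles by waiving the conditions of $\mathfrak A_3$ except among the common neighbours of $m$ suitably marked elements.

Add to $\tau_3$ binary symbols $C,J$ and unary symbols $Z_1,\dots,Z_m$. The structure $\mathfrak X_k$ extends $\mathfrak X_3$ by *selectors* $s_1,\dots,s_k$ and *sentinels* $z_1,\dots,z_m$. The relation $C$ joins any two distinct selectors, and $Z_l=\{z_l\}$. The relation $J$ leads

- from every selector to every sentinel,
- from $z_l$ to $z_{l'}$ whenever $l<l'$, and
- from every sentinel to every element of $\mathfrak X_3$.

An element $x$ of $\mathfrak A_k$ consists of an element $x^\circ$ of $\mathfrak A_3$, a *mark* $\mu(x)\in\{1,\dots,k\}$, and an *exemption* $\varepsilon(x)\in\{0,\dots,k-1\}$. The relations are as follows.

- For $V\in\tau_3$, $V(x,y)$ holds iff $V(x^\circ,y^\circ)$ holds in $\mathfrak A_3$ or one of $\varepsilon(x),\varepsilon(y)$ lies in $\{1,\dots,m\}$.
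- $C(x,y)$ holds iff $\mu(x)\ne\mu(y)$.
- $J(x,y)$ holds iff $\mu(x)\ne\varepsilon(y)$.
- $Z_l(x)$ holds iff $\varepsilon(x)\ne0$ or $\mu(x)=l$.

In any structure mapped homomorphically to $\mathfrak A_k$, two facts follow.

- **(M1)** An element of $Z_l$ that has $J$-predecessors with all marks $1,\dots,k-1$ has mark $l$.
- **(M2)** On the common $J$-successors of elements with marks $1,\dots,m$, the first components define a $\tau_3$-homomorphism to $\mathfrak A_3$.

*Proof of Theorem 3 (a).* Let $\mathbf y=y_1,\dots,y_{k-1}$. Let $\alpha_{m+1}(\mathbf y)$ be $\theta_3$ relativized to the common $J$-successors of $y_1,\dots,y_m$. For $l\le m$, put
$$\alpha_l(\mathbf y)=\exists z\Big(Z_l(z)\wedge\bigwedge_{e=1}^{k-1}J(y_e,z)\wedge\alpha_{l+1}(y_1,\dots,y_{l-1},z,y_{l+1},\dots,y_{k-1})\Big).$$
Let $\theta_k$ state that there is a $C$-clique on $k$ elements such that $\alpha_1$ holds for every list of $k-1$ of them without repetitions. This can be said by an existential positive sentence whose subformulas have at most $m+4=k+1$ free variables, and hence with $k+1$ variables. The sentence is true in $\mathfrak X_k$. It is false in $\mathfrak A_k$ by (M1) and (M2), since such a clique carries all marks and $\theta_3$ is false in $\mathfrak A_3$. ∎

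*Proof of Theorem 3 (b).* If there is no separator, Lemma 1 gives $\mathfrak M\sim_k\mathfrak N$ with $g:\mathfrak X_k\to\mathfrak M$ and $\mathfrak N\to\mathfrak A_k$. Define copies as before, now using $\sim_k$. A copy of $(s_1,\dots,s_k)$ contains elements $y_1,\dots,y_{k-1}$ with $\mu(y_e)=e$. For $l=1,\dots,m$ in turn, extend the current tuple by a copy of $z_l$. This copy has mark $l$ by (M1), and we let it replace $y_l$.

We obtain a copy $(y_1,\dots,y_m)$ of $(z_1,\dots,z_m)$ with marks $1,\dots,m$. Let $\mathfrak M'$ and $\mathfrak N'$ be the $\tau_3$-structures induced on the common $J$-successors of $g(z_1),\dots,g(z_m)$ and of $y_1,\dots,y_m$, respectively. Keeping these $m$ pairs fixed shows that $\mathfrak M'\sim_3\mathfrak N'$. Also $\mathfrak X_3\to\mathfrak M'$, and $\mathfrak N'\to\mathfrak A_3$ by (M2). By Section V-B, $\mathcal T$ has a tiling. ∎

*Proof of Theorem 3 (c).* A *$k$-admissible structure* consists of an admissible structure, whose elements we call *ordinary*, together with further sorts of selectors and of $l$-sentinels for $l\le m$. We require that $Z_l$ is the set of $l$-sentinels and that $C$ is a symmetric irreflexive relation on the selectors. The relation $J$ may lead only from selectors to sentinels, from $l$-sentinels to $l'$-sentinels with $l<l'$, and from sentinels to ordinary elements. The structure $\mathfrak X_k$ is $k$-admissible.

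A *correct labelling* is now a homomorphism to $\mathfrak A_k$ whose first components form a labelling of the ordinary part, not necessarily a correct one.

Let $\mathfrak B$ be correctly labelled and the closure of at most $k-1$ elements. Consider a one-step extension by a new element $z$. We claim that the labelling extends correctly, after moving the new node, if any, as in Lemma 4.

*If $z$ is a selector,* then each selector or sentinel of $\mathfrak B$ excludes at most one mark for $z$. There are at most $k-1$ of these, so a mark remains.

*If $z$ is an $l$-sentinel,* suppose first that some $e\in\{1,\dots,k-1\}$ is not the mark of a $J$-predecessor of $z$. Then set $\varepsilon(z)=e$ and $\mu(z)=k$. Otherwise $\mathfrak B$ consists of exactly $k-1$ predecessors of $z$, so $z$ has no $J$-successor. Then set $\varepsilon(z)=0$ and $\mu(z)=l$.

*If $z$ is ordinary,* suppose first that some $e\in\{1,\dots,m\}$ is not the mark of a sentinel of $\mathfrak B$. Give all new elements exemption $e$, and choose first components that satisfy (L1) and make the new node, if any, dead. Otherwise at least $m$ generators are sentinels, so the ordinary part of $\mathfrak B$ is the closure of at most two elements. Give all new elements exemption $0$, and choose first components by Lemma 4.

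This proves the claim. Lemma 5 also holds for $k$-admissible structures and for correctly labelled ones, as shown in the appendix. Apply it with $r=5k+47$. The argument at the end of Section V-C, with the claim in place of Lemma 4, yields finite structures with $\mathfrak X_k\to\mathfrak M\sim_k\mathfrak N\to\mathfrak A_k$. ∎

## VII. Separation with at Most Two Variables

We prove Theorem 1 (ii). Up to equivalence, FO¹$(\tau)$ has only finitely many formulas, and they can be listed effectively. All of them are expressible both in GF and in FO². So for $k=1$ it suffices to test each candidate. For $k=2$ and inputs in FO², the claim is [18, Theorem 1 (ii)].

It remains to decide whether GF-formulas $\varphi_1(\mathbf x),\varphi_2(\mathbf x)$ have an FO²$(\tau)$-separator. We use the following result [18, Section V]: given two GF-formulas and a signature $\tau'$, one can decide whether they have guarded $\tau'$-bisimilar pointed models. Recall that a guarded $\tau'$-bisimulation is a back-and-forth system of partial $\tau'$-isomorphisms in which moves lead only to $\tau'$-guarded sets, that is, to singletons and to sets contained in a $\tau'$-fact.

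For each atom $V(\mathbf w)$ with $V\in\tau$ whose set of variables is $\{x\}$ or $\{x,y\}$, introduce a fresh unary or binary symbol $V_{\mathbf w}$, respectively. Let $\tau'$ be the set of these symbols. Let $\delta$ be the GF-sentence stating that each of them is equivalent to its atom. In models of $\delta$, a map on at most two elements is a partial $\tau$-isomorphism iff it is a partial $\tau'$-isomorphism.

**Lemma 6.** *The formulas $\varphi_1,\varphi_2$ have no FO²$(\tau)$-separator iff $\varphi_1\wedge\delta$ and $\varphi_2\wedge\delta$ have guarded $\tau'$-bisimilar pointed models.*

*Proof.* ($\Rightarrow$) Expand the models given by Lemma 1 to models of $\delta$. Since $\tau'$-guarded sets have at most two elements, a 2-bisimulation answers all guarded moves.

($\Leftarrow$) Replace each model by the disjoint union of two copies of itself. This preserves GF-formulas and guarded bisimilarity. Consider all partial $\tau$-isomorphisms on at most two elements that send each element to a guarded bisimilar one. We check that they form a 2-bisimulation.

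Every element has a bisimilar partner, so the empty map extends. Suppose that $a\mapsto b$ is to be extended to some $a'\ne a$. If $\{a,a'\}$ is $\tau'$-guarded, use the guarded bisimulation. Otherwise send $a'$ to a bisimilar element in the copy that does not contain $b$. The other direction is symmetric. Now apply Lemma 1. ∎

## VIII. Conclusion

For inputs in GF or FO², the existence of $k$-variable interpolants and definitions is decidable exactly for $k\le2$. From three variables on it is undecidable, already for separating a fixed conjunctive query from a constraint satisfaction problem.

Our reduction distinguishes $k$ variables from $k+1$, and it does not rule out approximating the least number of variables. We leave this open. A closely related question is whether there is a function $h$ such that every pair $(\mathfrak X,\mathfrak A)$ separable in FO$^k$ is separable by an existential positive sentence with $h(k)$ variables. Theorem 2 shows only that $h(k)>k$ would be necessary for every $k\ge3$.

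## Appendix

### Proofs for Section IV

*Proof of Lemma 1.* Condition 2 implies Condition 1 because $\sim_k$ preserves FO$^k(\tau)$.

Assume Condition 1, and let $\Phi$ be the set of consequences of $\varphi_1$ in FO$^k(\tau)$ with free variables among $\mathbf x$. By compactness, $\Phi\cup\{\varphi_2\}$ has a pointed model $\mathfrak N,\mathbf b$. The FO$^k(\tau)$-type of $\mathbf b$ is consistent with $\varphi_1$, since otherwise the negation of a finite conjunction from it would belong to $\Phi$. Let $\mathfrak M,\mathbf a$ realize this type together with $\varphi_1$. Passing to $\omega$-saturated elementary extensions gives Condition 2. ∎

*Proof of Corollary 1.* Let $\tau=\tau_k$. Let $\mathcal D$ consist of the facts of $\mathfrak X_k$ and one further fact $Q(e)$, with $Q$ and $e$ fresh. Let $a$ be any element of $\mathfrak X_k$. The ontology $\mathcal O$ contains the second conjunct of $\psi_{\mathfrak A_k}$. It also states that $Q$ propagates along all $\tau$-edges in both directions, and that every element of $Q$ satisfies one of the unary symbols introduced for $\psi_{\mathfrak A_k}$.

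Suppose that there is no $\theta$. Apply Lemma 1, treating the other constants as existentially quantified variables. We obtain models of $\mathcal O\cup\mathcal D$ whose $\tau$-reducts satisfy $\mathfrak B_1,a\sim_k\mathfrak B_2,e$. As $k\ge3$, the relation $\sim_k$ preserves whether two elements are connected. So the connected components of $a$ and of $e$ are again $\sim_k$-equivalent. The structure $\mathfrak X_k$ maps to the first, and the second maps to $\mathfrak A_k$. By Theorem 3 (b), $\mathcal T$ has a tiling.

If $\mathcal T$ has a periodic tiling, take the disjoint union of the structures $\mathfrak M\supseteq\mathfrak X_k$ and $\mathfrak N$ constructed for Theorem 3 (c). Interpret $Q$ as the domain of $\mathfrak N$, and $e$ as an element with $\mathfrak M,a\sim_k\mathfrak N,e$. The homomorphism to $\mathfrak A_k$ expands this union to a model of $\mathcal O\cup\mathcal D$. Playing the bisimulation in both directions shows that $a$ and $e$ are $\sim_k$-equivalent in its $\tau$-reduct. So there is no $\theta$. ∎

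### Proofs for Sections V and VI

*Proof of Lemma 5.* The proof covers the two classes of Section V and the two classes of Section VI. Call the sort of an element, together with its location and label where present, its *decoration*. There are finitely many decorations.

Fix $n$. We build the domain sort by sort, with keys before nodes and triggers, and nodes before ports. For each choice of function values among the elements built so far, and each decoration that $\mathcal K$ allows with these values, we add $n$ elements, numbered $1,\dots,n$. The size of the domain is polynomial in $n$.

For each pair of distinct elements we then choose the edges between them, other than $F$ and $K_c$, uniformly at random among the possibilities that $\mathcal K$ allows. Pairs of nodes are treated first, because the $S$-edges allowed from $b$ to $t$ depend on whether $D(F(b),t)$. Apart from this, the possibilities for a pair depend only on decorations and function values. Having no such edge is always allowed. The result is therefore a member of $\mathcal K$.

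Fix a closed set $B$ of at most $r$ elements, condition on the structure $\mathfrak B$ induced on it, and fix a one-step extension $\mathfrak B'\in\mathcal K$. Its new elements have pairwise different sorts. For each number $s\le n$ that is not used in $B$, there is a unique map $\pi_s$ that fixes $B$, preserves decorations and functions, and sends the new elements to elements numbered $s$.

Each $\pi_s$ is an embedding with probability at least some $\eta>0$ that does not depend on $n$. For different $s$, these events concern disjoint sets of pairs outside $B$, so they are independent. Hence all of them fail with probability at most $(1-\eta)^{n-r}$.

There are only polynomially many choices of $B$, $\mathfrak B$ and $\mathfrak B'$, up to isomorphism over $B$. For large $n$, therefore, all required embeddings exist with positive probability. ∎
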